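\documentclass[journal, twocolumn]{IEEEtran}

\usepackage{bm}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mJ}{\bm{J}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mR}{\bm{R}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mO}{\bm{\Omega}}
\newcommand{\mEn}{\bm{\mathcal{E}}}
\newcommand{\tmD}{\tilde{\bm{D}}}
\newcommand{\hmD}{\hat{\bm{D}}}
\newcommand{\hmX}{\hat{\bm{X}}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vu}{\bm{u}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{From Missing Links to Missing Nodes: \\ A Short Performance Analysis for the \\ SVD-MDS Approach}
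\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SVD-MDS approach locates $n$ points from noisy squared distances, each of which is measured with probability $p$. Zhang, Liu, and Lei proved that, for $np \ge \log n$, it recovers a distance matrix of rank $r$ with expected error of order $\sqrt{r/(np)}$ per entry. Their proof rests on Seginer's theorem on the norm of a random matrix. We give a short, self-contained proof of the same result, with an explicit constant. A connected graph on $v$ nodes has at least $v-1$ links. It follows that, after symmetrization, the trace moments of the sampled matrix are at most $1/p$ times those of a fully observed principal submatrix on about $np$ random nodes. For this small matrix, a union bound over a net suffices. The argument needs no classification of walks, no Gaussian comparison, and no estimate of degrees or row norms. It also yields the tail bound and the coordinate recovery bound of the same authors.
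\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensors} in a network, like atoms in a molecule, often have to be located from the distances between them. If the whole \textit{Euclidean distance matrix} (EDM) is known, classical \textit{multidimensional scaling} (MDS) returns the configuration up to a rigid motion. If entries are missing, one can exploit the fact that an EDM of points in $\R^d$ has rank at most $d+2$. The SVD-MDS approach of Drineas \textit{et al.} \cite{Drineas2006} does so by truncating a \textit{singular value decomposition} (SVD) of the data and passing the result to MDS.

Zhang, Liu, and Lei \cite{Zhang2018}, building on Plan, Vershynin, and Yudovina \cite{Plan2017}, analyzed this approach when each link between two of the $n$ nodes is measured with probability $p \ge (\log n)/n$. The difficulty in their main theorem lies in one estimate: the centered data matrix has spectral norm of order $\sqrt{np}$. The two routine methods fall short of it. A sub-Gaussian union bound over a net of the sphere gives $\sqrt{n}$, and the matrix Bernstein inequality \cite{Tropp2012} gives $\sqrt{np\log n}$.

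The known ways of reaching $\sqrt{np}$ fall into three groups. The first refines the net argument by separating light and heavy pairs of coordinates and proving a discrepancy property of the random graph \cite{Friedman1989, Feige2005, Keshavan2010}. The second expands traces and sorts closed walks into classes. It includes Seginer's theorem \cite{Seginer2000}, which is the tool used in \cite{Zhang2018}, and the much simpler argument of Bandeira and van Handel \cite{Bandeira2016}, who compare the given matrix with a smaller dense one. The third and most recent group lets the matrix act on a space of polynomials in its entries and bounds the resulting operator \cite{Bandeira2026, Meller2026}.

We take from \cite{Bandeira2016} the idea of comparing with a smaller dense matrix. Our observation is that the comparison becomes immediate when that matrix is a \emph{random principal submatrix}. Consider a walk that uses $\ell$ distinct links and $v$ distinct nodes. It survives the sampling of links with probability $p^{\ell}$, and it would survive the sampling of nodes with probability $p^{v}$. Since a walk is connected,
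\begin{equation*}
  p^{\ell} \le p^{v-1}.
\end{equation*}
Thus, at the price of a single factor $1/p$, missing links may be replaced by missing nodes. About $np$ nodes remain, and in that dimension the routine net argument gives $\sqrt{np}$.

Section II describes the model and the algorithm. Section III proves the main theorem of \cite{Zhang2018}, deduces the two other upper bounds of that paper, and compares the proof with earlier ones. Section IV concludes. The minimax lower bound in \cite{Zhang2018} is a separate statement, and we do not revisit it.

\section{Localization via SVD-MDS}

We keep the setting of \cite{Zhang2018}. The spectral and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$, the entrywise product is $\odot$, and logarithms are natural.

\subsection{Problem Formulation}

Let $\mX \in \R^{d\times n}$ have the unknown positions $\vx_1,\dots,\vx_n$ as columns. Their EDM has entries $\mD_{ij} = \|\vx_i-\vx_j\|_2^2$, and its rank is denoted by $r$. We observe
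\begin{equation} \label{eq: model}
  \mY = \mO \odot (\mD + \mEn).
\end{equation}
The mask $\mO$ and the noise $\mEn$ are symmetric, and all their entries with $i \le j$ are mutually independent. Each $\mO_{ij}$ is Bernoulli with parameter $p \in (0,1]$, and $\mEn_{ij} \sim N(0,\nu^2)$. On average $m = pn^2$ entries are observed.

\subsection{SVD-MDS Approach}

The first stage forms $\mS = \mY/p$, truncates its SVD to the $r$ leading terms to get $\tmD$, and returns $\hmD = (\tmD+\tmD^\top)/2$. All we use about the truncation is the Eckart--Young--Mirsky property \cite{Horn2013}: among matrices of rank at most $r$, the matrix $\tmD$ is closest to $\mS$ in spectral norm.

The second stage forms $\mM = -\frac12 \mJ\hmD\mJ$, where $\mJ = \bm{I}-\frac1n\bm{1}\bm{1}^\top$. Write $\mM = \sum_i \mu_i \bm{q}_i\bm{q}_i^\top$ with orthonormal $\bm{q}_i$ and $|\mu_1| \ge |\mu_2| \ge \cdots$. The estimate $\hmX$ has rows $|\mu_i|^{1/2}\bm{q}_i^\top$ for $i \le d$.

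If $r=0$, then $\hmD = \mD = \bm{0}$ and both stages are exact. We therefore assume $r \ge 1$, so that $n \ge 2$.

\section{Performance Analysis}

We first prove the bound in expectation. The tail bound and the bound for the coordinates are then read off from its proof.

\subsection{Expectation Error Bound for EDM Completion}

As in \cite{Zhang2018}, we impose the incoherence condition
\begin{equation} \label{eq: incoherence}
  \mD_{ij} \le \zeta \quad \text{for all } i,j.
\end{equation}
Throughout, $\sigma = \zeta+\nu$. The main result is the following.

\begin{theorem}[Expectation form; {\cite[Theorem 1]{Zhang2018}}] \label{th: expectation}
Under \eqref{eq: model} and \eqref{eq: incoherence}, if $m \ge n\log n$, then
\begin{equation*}
  \frac1n \E\|\hmD-\mD\|_F \le 85\sqrt{\frac{rn}{m}}\,(\zeta+\nu).
\end{equation*}
\end{theorem}

\begin{remark}
The law of the noise enters only through the bound $\E e^{s\mEn_{ij}} \le e^{\nu^2s^2/2}$ for real $s$. All three theorems therefore hold for sub-Gaussian noise, which need not be identically distributed. We have not optimized the constants.
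\end{remark}

The proof uses two lemmas, both stated and proved in the Appendix. Steps 1 and 2 are the standard reductions (see \cite{Keshavan2010, Plan2017, Zhang2018} and \cite{Ledoux1991}, respectively). Step 3 replaces Seginer's theorem and the estimates that accompany it.

\begin{proof}[Proof of Theorem \ref{th: expectation}]
\textbf{Step 1: From the estimator to a spectral norm.}
Let $\mA = \mY - \E\mY = p(\mS-\mD)$. Since $\|\mS-\tmD\| \le \|\mS-\mD\|$, we have $\|\tmD-\mD\| \le 2\|\mA\|/p$. The matrix $\tmD-\mD$ has rank at most $2r$, and averaging it with its transpose increases neither norm. Hence
\begin{equation} \label{eq: reduction}
  \|\hmD-\mD\| \le \frac{2}{p}\|\mA\|, \quad
  \|\hmD-\mD\|_F \le \frac{2\sqrt{2r}}{p}\|\mA\|.
\end{equation}

\textbf{Step 2: Random signs.}
Let $\mY'$ be an independent copy of $\mY$. Let $\mR$ be a symmetric matrix, independent of everything else, with independent uniform signs on and above the diagonal. Then $\mY-\mY'$ has the same law as $\mR\odot(\mY-\mY')$. For $\lambda>0$, Jensen's inequality and $e^{a+b} \le (e^{2a}+e^{2b})/2$ give
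\begin{equation} \label{eq: signs}
  \E e^{\lambda\|\mA\|}
  \le \E e^{\lambda\|\mR\odot(\mY-\mY')\|}
  \le \E e^{2\lambda\|\mR\odot\mY\|}.
\end{equation}
Here $\mR\odot\mY = \mO\odot\mW$, where $\mW = \mR\odot(\mD+\mEn)$ is independent of $\mO$. The entries $\mW_{ij}$, $i\le j$, are independent and symmetrically distributed, and for real $s$,
\begin{equation*}
  \E e^{s\mW_{ij}} \le \cosh(s\mD_{ij})\,e^{\nu^2s^2/2} \le e^{\sigma^2s^2/2}.
\end{equation*}

\textbf{Step 3: From missing links to missing nodes.}
Let $T$ contain each node with probability $p$, independently of the other nodes and of $\mW$. Let $\mW_T$ be the principal submatrix of $\mW$ on $T$. By Lemma \ref{lem: comparison},
\begin{equation*}
  \E\|\mO\odot\mW\|^k \le p^{-1}\E\big[\,|T|\,\|\mW_T\|^k\big], \quad k=2,4,6,\dots
\end{equation*}
Multiply by $\theta^k/k!$, sum these nonnegative terms, and apply Lemma \ref{lem: net} conditionally on $T$:
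\begin{align*}
  \E\cosh(\theta\|\mO\odot\mW\|)
  &\le 1+p^{-1}\E\big[|T|\cosh(\theta\|\mW_T\|)\big] \\
  &\le 1+p^{-1}\E\big[|T|\,9^{|T|}\big]\,e^{4\sigma^2\theta^2} \\
  &= 1+9n(1+8p)^{n-1}e^{4\sigma^2\theta^2}.
\end{align*}
The last line holds because $\E[1_{\{i\in T\}}9^{|T|}] = 9p(1+8p)^{n-1}$ for each node $i$. Taking $\theta=2\lambda$ and using \eqref{eq: signs} and $e^x\le 2\cosh x$, we obtain, for every $p$ and every $\lambda>0$,
\begin{equation} \label{eq: mgf}
  \E e^{\lambda\|\mA\|} \le 20n\exp\big(8np+16\sigma^2\lambda^2\big).
\end{equation}

Finally, $n\ge2$ and $np\ge\log n$ imply $20n\le n^6\le e^{6np}$. With $\lambda=\sqrt{np}/\sigma$, the right side of \eqref{eq: mgf} is therefore at most $e^{30np}$. By Jensen's inequality,
\begin{equation} \label{eq: norm}
  \E\|\mA\| \le 30\,\sigma\sqrt{np}.
\end{equation}
The theorem follows from \eqref{eq: reduction}, since $np=m/n$ and $60\sqrt2<85$.
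\end{proof}

\subsection{Tail Bound for EDM Completion}

Because \eqref{eq: mgf} controls an exponential moment, the tail needs no further concentration inequality.

\begin{theorem}[Tail form] \label{th: tail}
Assume \eqref{eq: model} and \eqref{eq: incoherence}. For $t\ge0$, put $s = pt/(\sigma\sqrt r)$. Then
\begin{equation} \label{eq: tail}
  \P\big\{\|\hmD-\mD\|_F\ge t\big\} \le 20n\exp\Big(8np-\frac{s^2}{512}\Big).
\end{equation}
In particular, with $c=2^{-14}$, this probability is at most
\begin{equation} \label{eq: old tail}
  n\exp\Big[-c\min\Big(\frac{mt^2}{n^3r\sigma^2},\frac{mt}{n^2\sqrt r\,\sigma}\Big)\Big],
\end{equation}
which is the bound of \cite[Theorem 2]{Zhang2018}.
\end{theorem}

\begin{proof}
We may take $t>0$. By \eqref{eq: reduction}, the event implies $\|\mA\|\ge u$ with $u=\sigma s/\sqrt8$. Markov's inequality and \eqref{eq: mgf} with $\lambda=u/(32\sigma^2)$ give \eqref{eq: tail}.

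The minimum in \eqref{eq: old tail} equals $q=\min(s^2/(np),s)$. If $q\le2^{13}$, then \eqref{eq: old tail} is at least $2e^{-1/2}>1$. Otherwise $8np\le s^2/1024$ and $s^2/1024\ge 8q$, so the right side of \eqref{eq: tail} is at most $20ne^{-8q}\le ne^{-cq}$.
\end{proof}

\subsection{Error Bound for Gram Matrices after MDS}

Positions can be identified only up to a rigid motion. Following \cite{Oh2010, Zhang2018}, we measure their error by
\begin{equation*}
  \dist(\mX,\hmX) = \frac1n\big\|\mJ(\mX^\top\mX-\hmX^\top\hmX)\mJ\big\|_F.
\end{equation*}
The deduction below is a variant of the one in those papers.

\begin{theorem}[Coordinate recovery; {\cite[Theorem 3]{Zhang2018}}] \label{th: coordinates}
Under the assumptions of Theorem \ref{th: expectation},
\begin{equation*}
  \E\dist(\mX,\hmX) \le 128\sqrt{\frac{dn}{m}}\,(\zeta+\nu).
\end{equation*}
\end{theorem}

\begin{proof}
Expanding the squared distances shows that $\mG=-\frac12\mJ\mD\mJ$ equals $\mJ\mX^\top\mX\mJ$. Thus $\mG$ is positive semidefinite of rank at most $d$. Put $\eta=\|\mM-\mG\|$. Since $\mJ$ is an orthogonal projection, \eqref{eq: reduction} gives $\eta\le\|\mA\|/p$.

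By Weyl's inequality \cite{Horn2013}, the eigenvalues of $\mM$ and $\mG$, listed in decreasing order, differ by at most $\eta$. So at most $d$ eigenvalues of $\mM$ exceed $\eta$, and the others lie in $[-\eta,\eta]$. Passing from $\mM$ to $\hmX^\top\hmX$ keeps the eigenvectors, leaves the former eigenvalues unchanged, and moves each of the latter by at most $2\eta$. Hence $\mG-\hmX^\top\hmX$ has norm at most $3\eta$. Its rank is at most $2d$, so
\begin{equation*}
  \dist(\mX,\hmX) \le \frac1n\|\mG-\hmX^\top\hmX\|_F \le \frac{3\sqrt{2d}}{np}\|\mA\|.
\end{equation*}
Now use \eqref{eq: norm} and $90\sqrt2<128$.
\end{proof}

\subsection{Comparison and Discussion}

Step 1 is common to all the approaches considered here, so we compare the work needed to reach \eqref{eq: norm}.

\subsubsection{Comparison with \cite{Zhang2018}}
That proof treats the sampling error and the noise separately. It reduces each to a matrix with i.i.d.\ entries, invokes Seginer's theorem, and bounds the largest row norms by Chernoff and Bernstein-type inequalities. The tail bound has its own proof through the matrix Bernstein inequality. Here both results come from \eqref{eq: mgf}.

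The tail estimate is also stronger. For $np\ge\log n$, taking $\lambda=\sqrt{np}/\sigma$ in \eqref{eq: mgf} shows that $\|\mA\|\le31\sigma\sqrt{np}$ except with probability $e^{-np}$. Therefore
\begin{equation*}
  \P\Big\{\frac1n\|\hmD-\mD\|_F\le 88\,\sigma\sqrt{\frac{rn}{m}}\Big\}\ge1-\frac1n,
\end{equation*}
whereas \eqref{eq: old tail} loses a factor $\sqrt{\log n}$ at this confidence level. This rate can also be obtained from \cite{Bandeira2016}; our contribution is the proof.

\subsubsection{Comparison with \cite{Bandeira2016}}
The closest predecessor of Lemma \ref{lem: comparison} is \cite[Proposition 2.1]{Bandeira2016}. It bounds a trace moment of a Gaussian matrix with a given variance profile by that of a dense Gaussian matrix, whose size depends on the largest row variance and on the order of the moment. Its proof sorts even closed walks by shape, bounds the total weight of each shape along a tree of first visits, and counts the copies of the shape in a complete graph. The dense matrix is then handled by Slepian's lemma and Gaussian concentration. To apply this to \eqref{eq: model}, one symmetrizes, conditions on the mask, passes from signs to Gaussians, and bounds the maximum degree.

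In Lemma \ref{lem: comparison} the two traces are sums over the same walks with the same weights, so they are compared term by term and no shapes arise. One random submatrix serves for all orders, so the moments can be summed. The mask is averaged out, so its degrees never appear. The inequality $\ell\ge v-1$ is familiar from Wigner's moment method, but we know of no earlier statement of the lemma.

\subsubsection{Comparison with \cite{Bandeira2026} and \cite{Meller2026}}
Theorem 1.5 of \cite{Bandeira2026} gives a short proof of a Gaussian inequality that contains the bound of \cite{Bandeira2016} up to constants. It uses Hermite polynomials, the commutation relations of creation and annihilation operators, and the number operator. For \eqref{eq: model}, it must again be combined with symmetrization, a passage to Gaussians, and a degree bound. Meller \cite{Meller2026}, extending an argument that he credits to Fang, decomposes an operator on orthogonal polynomials according to sets of nodes. He bounds the blocks by a moment comparison for polynomials and by the same net as ours, also applied to principal submatrices.

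These works and \cite{Bandeira2016} cover arbitrary deterministic patterns of entries, which our argument does not. It is shorter because it uses the randomness of the mask.

\section{Conclusion}

We have reproved the error bounds of \cite{Zhang2018} for SVD-MDS under their original assumptions, without quoting any theorem of random matrix theory. Trading missing links for missing nodes reduces the dimension from $n$ to about $np$, which accounts for the rate. The trade leaves a prefactor of order $n$ in \eqref{eq: mgf}, and the condition $np\ge\log n$ serves only to absorb it.

\appendices

\section{Lemmas Used for Proof of Theorem \ref{th: expectation}}

In both lemmas, $\mW$ is a real symmetric random matrix whose entries on and above the diagonal are independent and have finite moments of all orders. An empty matrix has trace and norm zero.

\begin{lemma}[Links versus nodes] \label{lem: comparison}
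Let $\mW$ be $n\times n$ with symmetrically distributed entries. Let $\mO$ be the mask in \eqref{eq: model}, and let $T$ contain each of $1,\dots,n$ independently with probability $p$. Suppose that both are independent of $\mW$. Then for every integer $k\ge1$,
\begin{equation*}
  \E\tr\big[(\mO\odot\mW)^k\big] \le p^{-1}\,\E\tr\big[(\mW_T)^k\big].
\end{equation*}
In particular, for even $k\ge2$,
\begin{equation*}
  \E\|\mO\odot\mW\|^k \le p^{-1}\E\big[\,|T|\,\|\mW_T\|^k\big].
\end{equation*}
\end{lemma}

\begin{proof}
View $w=(i_1,\dots,i_k)\in\{1,\dots,n\}^k$ as a closed walk, with $i_{k+1}=i_1$. Let $v(w)$ be its number of distinct nodes, and $\ell(w)$ its number of distinct links $\{i_j,i_{j+1}\}$, loops included. The weight
\begin{equation*}
  h(w)=\E\big[\mW_{i_1i_2}\mW_{i_2i_3}\cdots\mW_{i_ki_1}\big]
\end{equation*}
is a product of moments of symmetrically distributed variables, so $h(w)\ge0$. Expanding the traces gives
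\begin{align*}
  \E\tr\big[(\mO\odot\mW)^k\big] &= \sum_w p^{\ell(w)}h(w), \\
  \E\tr\big[(\mW_T)^k\big] &= \sum_w p^{v(w)}h(w).
\end{align*}
Every node of $w$ other than $i_1$ is first reached along a link not used before. Hence $\ell(w)\ge v(w)-1$, and the first claim follows term by term. For the second, note that $\|\bm{B}\|^k\le\tr\bm{B}^k\le N\|\bm{B}\|^k$ for even $k$ and every symmetric $N\times N$ matrix $\bm{B}$.
\end{proof}

The second lemma is the textbook net argument; see, e.g., \cite{Vershynin2012}.

\begin{lemma}[Dense matrices] \label{lem: net}
Let $\mW$ be $N\times N$, with $\E e^{s\mW_{ij}}\le e^{\sigma^2s^2/2}$ for all $i,j$ and all real $s$. Then for every real $\theta$,
\begin{equation*}
  \E\cosh(\theta\|\mW\|)\le 9^N e^{4\sigma^2\theta^2}.
\end{equation*}
\end{lemma}

\begin{proof}
We may take $N\ge1$. Let $\mathcal N$ be a maximal set of unit vectors in $\R^N$ at mutual distances greater than $1/4$. The balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^N$. Choose a unit vector $\vu$ with $|\vu^\top\mW\vu|=\|\mW\|$, and $\vx\in\mathcal N$ within distance $1/4$ of it. The quadratic forms at $\vu$ and $\vx$ differ by $|(\vu-\vx)^\top\mW(\vu+\vx)|\le\|\mW\|/2$. Thus $\|\mW\|\le2|\vx^\top\mW\vx|$, and
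\begin{equation*}
  \cosh(\theta\|\mW\|)\le\sum_{\vx\in\mathcal N}\cosh\big(2\theta\,\vx^\top\mW\vx\big).
\end{equation*}
For a fixed unit vector $\vx$, the form $\vx^\top\mW\vx$ is a linear combination of the independent entries, and its squared coefficients sum to $\sum_i x_i^4+4\sum_{i<j}x_i^2x_j^2\le2$. Hence $\E e^{s\vx^\top\mW\vx}\le e^{\sigma^2s^2}$. Taking $s=\pm2\theta$ completes the proof.
\end{proof}

\end{document}
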